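\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\QED}{\hfill$\square$\medskip}
\newcommand{\proof}{\noindent{\em Proof. }}
\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\veps}{\varepsilon}
\newcommand{\cala}{{\cal A}}
\newcommand{\calc}{{\cal C}}
\newcommand{\cald}{{\cal D}}
\newcommand{\calg}{{\cal G}}
\newcommand{\cali}{{\cal I}}
\newcommand{\call}{{\cal L}}
\newcommand{\calp}{{\cal P}}
\newcommand{\calr}{{\cal R}}
\newcommand{\SP}{\mathit{SP}}
\newcommand{\MF}{\mathit{MF}}
\newcommand{\jet}{\mathbf{j}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}

\title{Stationary Point Sets:\\
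Convex Quadratic Optimization is Globally Universal\\
up to Lipschitz Isomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\"unzel proved that each germ of the stationary point set of a generic parametric optimization problem is homeomorphic, as a stratified set, to a germ arising from a convex quadratic problem of the same size. We show that a single convex quadratic problem of that size, parameterized by a smooth manifold, models the entire stationary point set. The isomorphism is defined on an open neighborhood of this set in the ambient space, is locally bi-Lipschitz, and preserves the combinatorial code. No constraint qualification is assumed.

It follows that the stationary points satisfying the Mangasarian Fromovitz constraint qualification form a manifold which admits a stably parallelizable smooth structure.

We also show that ``bi-Lipschitz'' cannot be replaced by ``$C^1$'', even locally and even for generic data.
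\end{abstract}

\section{Introduction}

Let $X:=\R^n\times\R^p$, with points $w=(x,y)$. We study the family of problems
\[
\calp(y)\qquad \mbox{minimize } f(x,y)\quad\mbox{s.t.}\quad g_i(x,y)\le0,\quad h_j(x,y)=0,
\]
where $i=1,\dots,m_\le$ and $j=1,\dots,m_=$. Its {\em size} is $(n,m,p)$ with $m=(m_\le,m_=)$. The data $(f,g,h)$ are smooth ($C^\infty$) functions on $X$, and the space of data carries the Whitney $C^k$ topologies. The symbol $\nabla$ denotes the gradient with respect to $x$. We write $\SP$ for the set of pairs $(x,y)$ such that $x$ is a stationary (Karush-Kuhn-Tucker) point of $\calp(y)$. We write $\MF$ for the closed set of feasible pairs at which the Mangasarian Fromovitz constraint qualification (MFCQ) fails. Our subject is the structure of $\SP$ as a whole, together with its position in $X$. Three notions are needed to state the results.

The first is the {\em combinatorial code} of \cite{G}, which we extend to infeasible points. Put $g_*:=f$. For a feasible point $w$ consider the pairs $(I,J)$ of index sets, not both empty, with $I\subset\{i\le m_\le~|~g_i(w)=0\}\cup\{*\}$, which admit a relation
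\begin{equation}\label{eq:rel}
\sum_{i\in I}\mu_i\nabla g_i(w)+\sum_{j\in J}\lambda_j\nabla h_j(w)=0,\qquad \mu_i>0,\quad\lambda_j\ne0.
\end{equation}
Let $\cali(w)$ be the set of those pairs that are minimal under inclusion. For infeasible $w$ let $\cali(w):=\emptyset$. The code of $w$ consists of $\cali(w)$ and of the signs ($-$, $0$ or $+$) of all constraint functions at $w$. A point lies in $\SP$ exactly if some pair in $\cali(w)$ involves the index $*$, and in $\MF$ exactly if some pair does not.

The second is that of a {\em special quadratic problem}. It asks for the minimum of $\frac12|x-c|^2$, with $c$ fixed, under affine-linear constraints whose coefficients depend smoothly on the parameter. We let the parameter range over a manifold. The problems that will serve as models come directly from the data. Put $u:=\nabla f$ and consider, for $w\in X$, the following problem in the variable $v\in\R^n$:
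\begin{equation}\label{eq:Q}
Q(w)\qquad \mbox{minimize }\tfrac12|v|^2\quad\mbox{s.t.}\quad
\begin{array}{l}
g_i(w)+\nabla g_i(w)^\top(v-u(w))\le0,\\[1mm]
h_j(w)+\nabla h_j(w)^\top(v-u(w))=0.
\end{array}
\end{equation}
In the variable $v-u(w)$ this is the usual subproblem of sequential quadratic programming, with the identity as Hessian. If $P\subset X$ is a $p$-dimensional submanifold, then $Q_P:=(Q(w))_{w\in P}$ is a special quadratic problem of size $(n,m,p)$, with stationary point set $\SP(Q_P)\subset\R^n\times P$. We put $\Pi(v,w):=w$.

The third is the notion of equivalence. A {\em stratification} is here a finite partition into smooth submanifolds, the strata, such that the closure of a stratum meets, apart from the stratum itself, only strata of smaller dimension. A {\em Lipschitz isomorphism} is a homeomorphism which is locally Lipschitz together with its inverse, and which maps the strata of a stratification of its domain diffeomorphically onto those of a stratification of its range.

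The universality theorem of G\"unzel \cite[Theorem 1]{G} reads as follows. For data from a $C^\infty$-dense and $C^2$-open class, the germ of $\SP$ at any of its points is isomorphic to a germ of the stationary point set of a special quadratic problem of the same size. The isomorphism is a code preserving homeomorphism between the two sets and a diffeomorphism on strata. The quadratic problem changes with the point. Our main result provides one quadratic problem and one isomorphism for all points at once.

\begin{theorem}[Global Universality]\label{th:main}
For every size $(n,m,p)$ there is a $C^\infty$-dense and $C^2$-open class $\calc$ of data with the following property. Given $(f,g,h)\in\calc$ and a continuous function $\veps:X\to(0,\infty)$, there are
\begin{itemize}
\item a smooth $p$-dimensional submanifold $P\subset X$ with trivial normal bundle,
\item an open set $U\subset X$ containing all of $\SP$, and an open set $W\subset\R^n\times P$,
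\item a Lipschitz isomorphism $\Psi:U\to W$,
\end{itemize}
such that the code of each $w\in U$ equals the code of $\Psi(w)$ with respect to $Q_P$. In particular,
\[
\Psi(\SP)=\SP(Q_P)\cap W.
\]
Moreover, $|\Pi(\Psi(w))-w|<\veps(w)$ for all $w\in\SP$.
\end{theorem}

Restricting to a chart of $P$ and translating $v$ gives back the theorem of \cite{G}, now with an ambient bi-Lipschitz isomorphism. This local refinement could also be reached by combining the method of \cite{G} with Lipschitz stratifications. The global statement needs a different construction, since the local models of \cite{G} are chosen independently of each other.

The set $\SP\setminus\MF$ is known to be generically a topological manifold; see \cite{G} and the earlier proof quoted there. The case $p=1$ is described in detail in \cite{JJT,KH}, and the creases of this manifold are studied in \cite{Gcrease}. Theorem \ref{th:main} yields information of a global kind.

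\begin{corollary}[Smoothability]\label{cor:smooth}
In Theorem \ref{th:main} there is an open subset $P_0\subset P$ such that $\Psi(\SP\setminus\MF)=\SP(Q_{P_0})$ and such that $\Pi\circ\Psi:\SP\setminus\MF\to P_0$ is a homeomorphism. Hence $\SP\setminus\MF$ can be moved, by an arbitrarily small homeomorphism, onto a smooth stably parallelizable submanifold of $X$.
\end{corollary}

For instance, whatever the number of variables and constraints, no component of a generic set $\SP\setminus\MF$ is homeomorphic to the complex projective plane, whose second Stiefel-Whitney class is nonzero.

One may ask whether $\Psi$ can be made differentiable. It cannot, and passing to a smaller generic class does not help.

\begin{theorem}[Failure of $C^1$ universality]\label{th:C1}
Let $n=4$, $m_\le=p=16$ and $m_==0$. There is a nonempty $C^2$-open set of data, each member of which has a point $\bar w\in\SP\setminus\MF$ with the following property. No germ of a $C^1$ diffeomorphism of $X$ at $\bar w$ maps $\SP$ into the stationary point set of a special quadratic problem of the same size while preserving the code on $\SP$.
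\end{theorem}

The obstruction consists of cross ratios, an idea that goes back to Whitney \cite{Wh}. Moduli also occur in the smooth classification of generic constraint mappings \cite{HHT}. Their mere presence would not prove Theorem \ref{th:C1}, because quadratic problems have moduli too. What we show is that quadratic problems cannot reproduce the first derivatives of the cross ratios.

Section \ref{sec:final} shows that two further features of Theorem \ref{th:main} are necessary: $P$ cannot be replaced by $\R^p$, and $\SP$ cannot be replaced by its closure.

\section{Preliminaries (from stratification theory)}\label{sec:pre}

All our isomorphisms come from flows of vector fields, which this section supplies. For Whitney regularity we refer to \cite{GWPL}. We use two of its standard properties. It passes to transversal inverse images. Moreover, if $\pi$ is the nearest point projection onto a stratum $Y$, then near $Y$ the mapping $z\mapsto(\pi(z),|z-\pi(z)|)$ is a submersion on every other stratum.

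For a stratified set $A$ let $A^k$ be the union of the strata of dimension at most $k$. It is closed in $A$, and $A^k\setminus A^{k-1}$ is a $k$-dimensional manifold or empty.

\begin{definition}
A vector field on a stratified manifold is {\em admissible} if it is locally Lipschitz and its restriction to each stratum is smooth and tangent to that stratum. The stratification is {\em ample} if it is Whitney regular and each tangent vector of each stratum is a value of an admissible vector field.
\end{definition}

Admissibility is a local property, and admissible fields can be glued by smooth partitions of unity. Ample stratifications come from the Lipschitz stratifications introduced by Mostowski \cite{Mo}. In the next theorem, existence is taken from \cite{Pa94} and the extension property from \cite[Proposition 1.5]{Pa88}. Whitney regularity holds because a subanalytic Lipschitz stratification satisfies Verdier's condition (w), cf.\ \cite{Ve}.

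\begin{theorem}[Parusi\'nski]\label{th:par}
A finite semi-algebraic partition of a compact semi-algebraic set $A$ can be refined to a Whitney regular stratification with analytic strata such that, for every $k$, each Lipschitz vector field on $A^{k-1}$ tangent to the strata extends to a Lipschitz vector field on $A^k$ tangent to the strata.
\end{theorem}

\begin{corollary}\label{cor:ample}
Every finite semi-algebraic partition of $\R^N$ can be refined to an ample stratification.
\end{corollary}
\proof
By stereographic projection, with the pole as an extra member of the partition, we may replace $\R^N$ by the sphere $A\subset\R^{N+1}$. Stratify $A$ by Theorem \ref{th:par}. A tangent vector of an $l$-dimensional stratum is a value of a smooth field with compact support in that stratum. Extended by zero, this field is Lipschitz on $A^l$. We extend it to $A^{l+1},A^{l+2},\dots$ in turn. It remains to make each extension $V$ from $A^{k-1}$ to $A^k$ smooth on $Y:=A^k\setminus A^{k-1}$.

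Extend $V$ to an $L$-Lipschitz mapping on $\R^{N+1}$, for some $L$. The manifold $Y$ is closed in $\Omega:=\R^{N+1}\setminus A^{k-1}$. So there is a smooth matrix function $M$ on $\Omega$, with $\|M\|\le1$, such that $M(z)$ is the orthogonal projection onto $T_zY$ for $z\in Y$. Let $(\theta_\nu)_{\nu\ge1}$ be a locally finite partition of unity on $\Omega$ with compact supports. By mollification choose smooth $L$-Lipschitz mappings $V_\nu$ with $\|D(\theta_\nu M)\|_\infty\|V_\nu-V\|_\infty\le2^{-\nu}$, and put
\[
V':=V+\sum_\nu\theta_\nu M\,(V_\nu-V).
\]
Every partial sum of the series is $(2L+1)$-Lipschitz on $\R^{N+1}$. Hence $V'$ is Lipschitz. It equals $V$ on $A^{k-1}$, and on $Y$ it equals the smooth tangent field $\sum\theta_\nu MV_\nu$.
\QED

\begin{lemma}\label{lem:pull}
Let $\cala$ be an ample stratification of $\R^N$, and let $T_z$ be the tangent space at $z$ of the stratum through $z$.
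\begin{itemize}
\item[(i)] The pairs $(z,A)$ of a point and a linear mapping $A:\R^{N'}\to\R^N$ with $\im A+T_z=\R^N$ form an open set.
\item[(ii)] If $O\subset\R^{N'}$ is open and $q:O\to\R^N$ is smooth and transversal to $\cala$, then $q^{-1}(\cala)$ is an ample stratification of $O$.
\end{itemize}
\end{lemma}
\proof
Given $\bar z$, let $V$ be a matrix whose columns are admissible fields spanning $T_{\bar z}$ at $\bar z$. Surjectivity of the matrix $(A,-V(z))$ is an open condition and implies $\im A+T_z=\R^N$. This proves (i).

For (ii) let $q(\bar e)=\bar z$ and $R(e):=(Dq(e),-V(q(e)))$. Near $\bar e$ this matrix is surjective. The projection $\mathrm{Id}-R^\top(RR^\top)^{-1}R$ onto its kernel is therefore locally Lipschitz in $e$ and smooth on the strata of $q^{-1}(\cala)$. A vector $\xi$ tangent to the stratum at $\bar e$ is the first component of some $(\xi,\omega)\in\ker R(\bar e)$. Project this fixed vector onto $\ker R(e)$ and take the first component. The result is an admissible field near $\bar e$ with value $\xi$ at $\bar e$.
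\QED

\begin{lemma}\label{lem:flow}
Let an open set $O\subset\R^N$ carry an ample stratification.
\begin{itemize}
\item[(i)] Let $F$ be a smooth mapping from $O$ to a manifold. The points at which $F$ is a submersion on the respective stratum form an open set. On this set, each smooth vector field $\eta$ of the target has an admissible lift $V$, i.e.\ $DF\,V=\eta\circ F$.
\item[(ii)] Let $\zeta$ be a matrix with admissible columns. If $\omega$ is bounded and measurable, then each solution of $\dot\gamma=\zeta(\gamma)\omega(t)$ stays in one stratum.
\item[(iii)] Let $\omega(t,e)$ be locally Lipschitz, and smooth in $(t,e)$ when $e$ is restricted to a stratum. Then the flow of $\zeta(e)\omega(t,e)$ has the same two properties. Its time-$t$ mappings are Lipschitz isomorphisms between open sets and preserve every stratum.
\end{itemize}
\end{lemma}
\proof
(i) At such a point choose a matrix $\zeta$ of admissible fields for which $DF\,\zeta$ is invertible. It stays invertible nearby, and there $\zeta(DF\,\zeta)^{-1}(\eta\circ F)$ is an admissible lift. The local lifts can be glued.

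(ii) The equation is locally solvable within each stratum, and its solutions in $O$ are unique. So the set of times spent in a given stratum is open, and the time interval is connected.

(iii) This follows from (ii) and the standard theorems on dependence on initial values, applied in $O$ and in each stratum.
\QED

\section{Proof of the Global Universality Theorem}\label{sec:main}

The family $(Q(w))_{w\in X}$ is a special quadratic problem with $n+p$ parameters, which is $n$ too many. The original problem appears in it as the slice $v=u(w)$ of $\R^n\times X$. We deform this slice into one of the form $\R^n\times P$, keeping it transversal to the strata. The manifold $P$ is given by an equation $u=s$, where $s$ is a smooth substitute for the solution mapping of $Q$. The solution mapping itself need not even be continuous, but it suffices to approximate it, together with its derivatives along $n$ vector fields, on suitable compact sets. This yields models for all closed subsets of $X$ contained in $\SP$. A shrinking argument then covers $\SP$ itself, which in general is not closed.

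Let $\cald$ be the vector space of coefficients $d=(a_i,\alpha_i,b_j,\beta_j)$ of a constraint system $a_i^\top v+\alpha_i\le0$, $b_j^\top v+\beta_j=0$. Give $(v,d)\in\R^n\times\cald$ the code of $v$ in the problem of minimizing $\frac12|v|^2$ under this system. By the Tarski-Seidenberg principle \cite{BCR}, the code defines a finite semi-algebraic partition. Fix an ample stratification $\cala$ of $\R^n\times\cald$ refining it.

For given data let $d(w)\in\cald$ be the coefficients of (\ref{eq:Q}), and put
\[
\jet(w):=(u(w),d(w)),\qquad q(v,w):=(v,d(w)).
\]
At $v=u(w)$, the problem $Q(w)$ has the same constraint values and the same gradients as the original problem has at $w$. So both $\jet$ and $q$ preserve the code. Up to a polynomial automorphism of the target, $\jet$ is the reduced jet extension $(\nabla f,\nabla g_i,g_i,\nabla h_j,h_j)$ used in \cite{G}. As in that paper, we define the generic class by transversality:
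\[
\calc:=\{(f,g,h)~|~\jet\mbox{ is transversal to }\cala\}.
\]
It is $C^\infty$-dense by Thom's jet transversality theorem \cite{GG}, and $C^2$-open by Lemma \ref{lem:pull}(i). From now on fix data in $\calc$. Then $\jet^{-1}(\cala)$ is an ample stratification of $X$, and $\SP$ is a union of strata.

\begin{definition}\label{def:model}
An {\em $\veps$-model} of a set $K\subset\SP$ consists of a $p$-dimensional submanifold $P\subset X$ with trivial normal bundle, an open neighborhood $U\subset X$ of $K$, an open set $W\subset\R^n\times P$ with $q|_W$ transversal to $\cala$, and a Lipschitz isomorphism $\Psi:U\to W$. We require that $\Psi$ map $U\cap\jet^{-1}(Z)$ diffeomorphically onto $W\cap q^{-1}(Z)$ for all $Z\in\cala$, and that $|\Pi(\Psi(w))-w|<\veps(w)$ on $K$.
\end{definition}

Theorem \ref{th:main} follows once $\SP$ is shown to have an $\veps$-model. Put
\[
S:=\{(v,w)~|~v\mbox{ is stationary for }Q(w)\},\qquad \Phi(v,w):=u(w)-v.
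\]

\begin{lemma}\label{lem:zeta}
There is an open neighborhood $O$ of $\Phi^{-1}(0)$ in $\R^n\times X$ with the following properties.
\begin{itemize}
\item[(i)] On $O$ the mapping $q$ is transversal to $\cala$, and there is a matrix $\zeta=(\zeta_1,\dots,\zeta_n)$ of fields, admissible for $q^{-1}(\cala)$, with $D\Phi\,\zeta=\mathrm{Id}$.
\item[(ii)] The set $S\cap O$ is a union of strata. The projection $\Pi$ is injective on $S$ and an immersion on each of these strata.
\end{itemize}
\end{lemma}
\proof
(i) Let $e=(u(w),w)$ and $\jet(w)\in Z\in\cala$. Since $\im Dq(e)\supset\im D\jet(w)$, the mapping $q$ is transversal to $Z$ at $e$. Given $\eta\in\R^n$, transversality of $\jet$ allows us to write
\[
(\eta,0)=(Du\,\dot w,Dd\,\dot w)-(\dot v,\dot d)\qquad\mbox{with }(\dot v,\dot d)\in T_{\jet(w)}Z.
\]
Then $(\dot v,\dot w)$ is tangent to $q^{-1}(Z)$ and $D\Phi(\dot v,\dot w)=\eta$. So $\Phi$ is a submersion on the stratum at $e$. Now apply Lemmas \ref{lem:pull} and \ref{lem:flow}(i).

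(ii) The code decides membership in $S$, and a strictly convex problem has at most one stationary point. Consider a stratum in $S$ and a pair $(I,J)$ of its code with $*\in I$. The constraint gradients indexed by $I\setminus\{*\}$ and $J$ are linearly independent. Otherwise we could add a multiple of a relation among them to (\ref{eq:rel}) until a first coefficient vanishes, contradicting minimality. Write the corresponding active constraints as $A(w)v=b(w)$. By (\ref{eq:rel}), $v$ lies in the row space of $A(w)$. Hence $v=A^\top(AA^\top)^{-1}b$ on the stratum, to be read as $v=0$ if $A$ has no rows. The stratum thus lies in the graph of a smooth function on an open subset of $X$.
\QED

For a smooth scalar or vector function $F$ define, pointwise on $O$,
\[
|F|_\zeta:=|F|+\sum_{l=1}^n|DF\,\zeta_l|.
\]
For scalar $\theta$ we have $|\theta F|_\zeta\le|\theta|_\zeta|F|_\zeta$. The next lemma provides cutoff functions for arbitrarily thin neighborhoods of a skeleton, with a bound that does not depend on the neighborhood.

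\begin{lemma}\label{lem:cut}
For each compact set $C\subset O$ there is a constant $M$ with the following property. For every $k$ and every open set $\Omega\supset C\cap O^{k-1}$ there is a smooth function $\theta$ with $\theta=0$ near $C\cap O^{k-1}$, $\theta=1$ near $C\setminus\Omega$, and $|1-\theta|_\zeta\le M$ on $C$.
\end{lemma}
\proof
Let $L$ be a Lipschitz constant of all $\zeta_l$ on a compact neighborhood $C'\subset O$ of $C$. If $O^{k-1}$ is empty, take $\theta=1$. Otherwise put $\delta:=\dist(\cdot,O^{k-1})$. Choose $r>0$ so small that $\delta>4r$ on $C\setminus\Omega$ and that $C'$ contains all points within distance $7r$ of $C$.

Let $\dist(e,C)\le r$ and $\delta(e)\le5r$. Then $e$ has a nearest point $e'$ in $O^{k-1}$, and $e'\in C'$. Since $\zeta_l(e')$ is tangent to the stratum of $e'$, we have for $t$ of either sign
\[
\delta(e+t\zeta_l(e))\le|e-e'+t(\zeta_l(e)-\zeta_l(e'))|+o(t)\le(1+L|t|)\,\delta(e)+o(t).
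\]
Therefore $|D\delta\,\zeta_l|\le5Lr$ at almost all such points $e$.

Let $\tilde\delta$ be the convolution of the $1$-Lipschitz function $\delta$ with a smooth probability density supported in the ball of radius $r$. Then $|\tilde\delta-\delta|\le r$. On such a ball $\zeta_l$ differs from its value at the center by at most $Lr$. Hence $|D\tilde\delta\,\zeta_l|\le6Lr$ on $C\cap\{\delta\le4r\}$.

Put $\theta:=\chi(\tilde\delta/r)$, where $\chi:\R\to[0,1]$ is smooth, vanishes on $(-\infty,2]$, equals $1$ on $[3,\infty)$, and satisfies $|\chi'|\le2$. Then $\theta=0$ on $\{\delta<r\}$ and $\theta=1$ on $\{\delta>4r\}$. The assertion holds with $M:=1+12nL$.
\QED

In what follows, $v$ also denotes the coordinate function $(v,w)\mapsto v$.

\begin{lemma}\label{lem:approx}
For each compact set $C\subset S\cap O$ and each $\eta>0$ there is a smooth mapping $s:X\to\R^n$ with $|v-s\circ\Pi|_\zeta<\eta$ on $C$.
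\end{lemma}
\proof
We prove the assertion for $C^k:=C\cap O^k$ and all $\eta$ by induction on $k$, starting from $C^{-1}=\emptyset$. Let $M$ be the constant of Lemma \ref{lem:cut} for $C$. By induction there is a smooth $s'$ such that $G:=v-s'\circ\Pi$ satisfies $|G|_\zeta<\eta/M$ on $C^{k-1}$, and hence on an open neighborhood $\Omega$ of $C^{k-1}$. Let $\theta$ be the cutoff function for $\Omega$.

Let $Y$ be the union of the $k$-dimensional strata in $S\cap O$. It is open in $O^k$ and contains the compact set $T:=C^k\cap\supp\theta$. Choose an open neighborhood $Y'$ of $T$ in $Y$ with compact closure $\overline{Y'}\subset Y$. The set $R:=(C^k\cup\overline{Y'})\setminus Y'$ is compact. By Lemma \ref{lem:zeta}(ii), $\Pi$ maps $Y'$ diffeomorphically onto a closed submanifold of the open set $X\setminus\Pi(R)$. Transfer $\theta G$ from $Y'$ to this submanifold and extend it smoothly to $X\setminus\Pi(R)$. Multiply the extension by a smooth function that equals $1$ near $\Pi(T)$ and has compact support in $X\setminus\Pi(R)$. We obtain a smooth mapping $\tau:X\to\R^n$.

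Each point of $C^k$ has a neighborhood in its stratum on which $\tau\circ\Pi=\theta G$. For points of $T$ this holds by construction, and near all other points of $C^k$ both sides vanish on the stratum. The fields $\zeta_l$ are tangent to the strata. For $s:=s'+\tau$ we therefore get
\[
|v-s\circ\Pi|_\zeta=|(1-\theta)G|_\zeta\qquad\mbox{on }C^k.
\]
The right hand side is less than $\eta$ on $C\cap\Omega$ and vanishes on $C\setminus\Omega$.
\QED

\begin{lemma}\label{lem:closed}
If $K\subset\SP$ is closed in $X$, then $K$ has an $\veps$-model for every continuous $\veps>0$.
\end{lemma}
\proof
We first fix the region in which the deformation will take place. For $\nu\ge1$ put
\[
K_\nu:=K\cap\{\nu-1\le|w|\le\nu\},\qquad B_\nu:=\{\nu-2<|w|<\nu+1\}.
\]
Consider all solutions of
\begin{equation}\label{eq:control}
\dot\gamma=\zeta(\gamma)\omega(t),\qquad\gamma(0)=(u(w),w),\qquad w\in K_\nu,
\end{equation}
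with measurable $\omega$ and $|\omega|\le r_\nu$. For sufficiently small $r_\nu>0$ they exist on $[0,1]$, remain in a fixed compact subset of $O$, and have length less than $\min(1,\inf_{B_\nu}\veps)$. Let $C_\nu\subset\Pi^{-1}(B_\nu)$ be the union of their images.

The set $C_\nu$ is compact. Indeed, along a subsequence of any sequence of solutions, the curves converge uniformly and the functions $\omega$ converge weakly in $L^2$. The limits satisfy the integrated form of (\ref{eq:control}) and the same bound. Furthermore $C_\nu\subset S$ by Lemma \ref{lem:flow}(ii), since the initial points lie in $S$. The union $C:=\bigcup C_\nu$ thus lies in $S\cap O$, and its part over any compact subset of $X$ is compact.

Choose a continuous function $r:X\to(0,1)$ with $r\le r_\nu$ on $B_\nu$ for all $\nu$. Let $(\theta_l)_{l\ge1}$ be a locally finite partition of unity on $X$ with compact supports. Lemma \ref{lem:approx}, applied to $C\cap\Pi^{-1}(\supp\theta_l)$, gives smooth mappings $s_l$ with
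\[
|(\theta_l\circ\Pi)(v-s_l\circ\Pi)|_\zeta<2^{-l-1}\,r\circ\Pi\qquad\mbox{on }C.
\]
Put $s:=\sum\theta_ls_l$ and $G:=v-s\circ\Pi$. Then $C$ lies in the open set
\[
O':=\{e\in O~|~|G|_\zeta(e)<r(\Pi(e))/2\}.
\]

Now we deform the slice. Let $F_t:=\Phi+tG$, so that
\[
F_0(v,w)=u(w)-v,\qquad F_1(v,w)=u(w)-s(w).
\]
On $O'$ and for $0\le t\le1$, the matrix $DF_t\,\zeta=\mathrm{Id}+t\,DG\,\zeta$ has an inverse of norm at most $2$. Define on $O'$
\[
\omega_t:=-(DF_t\,\zeta)^{-1}G,\qquad V_t:=\zeta\,\omega_t.
\]
Then $|\omega_t|<r\circ\Pi$. Along any trajectory $\gamma$ of $V_t$ we have
\begin{equation}\label{eq:const}
\frac{d}{dt}F_t(\gamma(t))=G+DF_t\,V_t=0.
\end{equation}
Consider the trajectory starting at $(u(w),w)$ with $w\in K_\nu$. As long as it lies over $B_\nu$, it is an initial piece of a solution of (\ref{eq:control}) with $|\omega|\le r_\nu$, and so it lies in $C_\nu$. But $C_\nu$ is a compact subset of the open set $O'\cap\Pi^{-1}(B_\nu)$. The trajectory therefore exists on $[0,1]$, and its length is less than $\veps(w)$.

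Let $O_0\subset O'$ be the open set of all initial points whose trajectories exist on $[0,1]$. By Lemma \ref{lem:flow}(iii), the time-one mapping $\psi$ is a stratum preserving Lipschitz isomorphism of $O_0$ onto an open set $O_1\subset O'$. By (\ref{eq:const}) it satisfies $F_1\circ\psi=F_0$. Put
\[
U:=\{w~|~(u(w),w)\in O_0\},\qquad P:=\{w\in\Pi(O_1)~|~u(w)=s(w)\},
\]
\[
W:=O_1\cap F_1^{-1}(0)=O_1\cap(\R^n\times P),\qquad\Psi(w):=\psi(u(w),w).
\]
Since $DF_1\,\zeta$ is invertible on $O_1$, the mapping $u-s$ is a submersion on the open set $\Pi(O_1)$. So $P$ is a $p$-dimensional submanifold with trivial normal bundle. Both $F_0$ and $F_1$ are submersions on the strata of $O'$. Their zero sets are thus transversal to these strata, and $q|_W$ is transversal to $\cala$. Restricting $\psi$ to the zero sets shows that $\Psi:U\to W$ is an $\veps$-model of $K$.
\QED

It remains to deal with limit points of $\SP$ that are not stationary. We remove them one dimension at a time. For $-1\le k\le n+p$ consider the assertion
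\begin{itemize}
\item[$(H_k)$] Every $K\subset\SP$ with $\overline K\cap X^k\subset\SP$ has an $\veps$-model for every continuous $\veps>0$.
\end{itemize}

\begin{lemma}\label{lem:shrink}
For $0\le k\le n+p$, assertion $(H_k)$ implies $(H_{k-1})$.
\end{lemma}
\proof
Let $K\subset\SP$ and $B:=\overline K\cap X^{k-1}\subset\SP$. After decreasing $\veps$ we may assume that it is $1$-Lipschitz and at most $1$. Let $Y$ be the union of the $k$-dimensional strata outside $\SP$. It is a closed submanifold of $X\setminus X^{k-1}$. If $\overline K\cap Y=\emptyset$, then $(H_k)$ applies to $K$. This covers the case $k=n+p$, in which $Y$ is open. So let $k<n+p$.

Choose a smooth function $\delta:Y\to(0,\infty)$ so small that the open normal discs of radius $2\delta$ form a tubular neighborhood $T$ of $Y$, with projection $\pi$, and that the following holds for $\rho(w):=|w-\pi(w)|/\delta(\pi(w))$:
\begin{itemize}
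\item[(a)] $T\cap X^k=Y$, and $(\pi,\rho):T\setminus Y\to Y\times(0,2)$ is a submersion on each stratum;
\item[(b)] the disc through any $w\in T$ has diameter less than $\frac13\min(\veps(w),\dist(w,X^{k-1}))$.
\end{itemize}
By (b), the set $T_1:=\{\rho\le1\}$ is closed in $X\setminus X^{k-1}$. Lemma \ref{lem:flow}(i) gives an admissible field $V$ on $T\setminus Y$ with $D\pi\,V=0$ and $D\rho\,V=1$. As $(\pi,\rho)$ is proper, the flow of $V$ identifies $T\setminus Y$ with $\Lambda\times(0,2)$, where $\Lambda:=\{\rho=1\}$, by a Lipschitz isomorphism. We write the points of $T\setminus Y$ accordingly as $(z,t)$. Each line $\{z\}\times(0,2)$ lies in one stratum and in one normal disc.

Let $K'\subset\SP$ arise from $K$ by replacing every point $(z,t)$ with $t<1$ by $(z,1)$, and then adding $B$. The set $K'$ misses the open neighborhood $\{\rho<1\}$ of $Y$. By (b) we have $\overline{K'}\cap X^{k-1}=B$. Hence $\overline{K'}\cap X^k\subset\SP$, and $(H_k)$ provides an $\veps/3$-model $\Psi':U'\to W'$ of $K'$. We shall embed a neighborhood of $K$ into $U'$.

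Let $\chi:\R\to[0,\infty)$ be smooth, nonincreasing, and positive exactly on $(-\infty,1)$. For $\sigma\ge0$ let $\phi_\sigma$ be the inverse of the diffeomorphism $t\mapsto t-\sigma\chi(t)$ of $\R$. Then $\phi_0$ is the identity, and $\phi_\sigma(t)=t$ for $t\ge1$. The number $\phi_\sigma(0)\in[0,1)$ increases to $1$ as $\sigma\to\infty$. Put $\Lambda':=\Lambda\cap U'$. Locally on $\Lambda'$, all large constants $\sigma$ satisfy
\begin{equation}\label{eq:inside}
\{z\}\times\phi_\sigma((0,1])\subset U'.
\end{equation}
A partition of unity therefore yields a smooth function $\sigma_0\ge0$ on $\Lambda'$ such that (\ref{eq:inside}) holds with $\sigma=\sigma_0(z)$.

We need this function to vanish near $B$. Let $Y_0$ be the set of $w\in Y$ with $\pi^{-1}(w)\cap T_1\not\subset U'$. By (b) and $B\subset U'$, the closure of $Y_0$ misses $B$. Take a smooth function $\theta:X\to[0,1]$ with $\theta=1$ on $Y_0$ and $\theta=0$ near $B$, and put $\sigma(z):=\theta(\pi(z))\sigma_0(z)$. Then (\ref{eq:inside}) holds with $\sigma=\sigma(z)$. By (b) again, there is an open set $N$ with $B\subset N\subset U'$ such that $\theta\circ\pi=0$ on $N\cap T$.

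The set
\[
U:=N\ \cup\ \bigl(U'\setminus(X^{k-1}\cup T_1)\bigr)\ \cup\ \bigl(\Lambda'\times(0,1]\bigr)
\]
contains $K$. It is open, because the points with $t>1$ near $\Lambda'\times\{1\}$ belong to the second set. Define $\iota:U\to U'$ by $\iota(z,t):=(z,\phi_{\sigma(z)}(t))$ on $\Lambda'\times(0,1]$, and as the identity elsewhere. It maps $\Lambda'\times(0,1]$ injectively into itself, so it is injective. It is the identity on the first two open sets, and it is given by the same formula on all of the open set $U\cap(\Lambda'\times(0,2))$. Hence $\iota$ is a stratum preserving Lipschitz isomorphism onto an open subset of $U'$.

Finally, put $\Psi:=\Psi'\circ\iota$. We may assume from the outset that the estimate $|\Pi\circ\Psi'-\mathrm{id}|<\veps/3$ holds on all of $U'$, since it is an open condition. By (b), $|\iota(w)-w|<\veps(w)/3$, and thus
\[
|\Pi(\Psi(w))-w|<\tfrac13\veps(\iota(w))+\tfrac13\veps(w)\le\tfrac79\veps(w).
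\]
So $\Psi$ is an $\veps$-model of $K$.
\QED

\noindent{\em Proof of Theorem \ref{th:main}.}
Lemma \ref{lem:closed}, applied to $\overline K$, gives $(H_{n+p})$. By Lemma \ref{lem:shrink} we obtain $(H_{-1})$. As $X^{-1}$ is empty, this assertion applies to $K=\SP$.
\QED

\noindent{\em Proof of Corollary \ref{cor:smooth}.}
The set $R:=\Psi(\SP\setminus\MF)$ consists of the stationary points of $Q_P$ in $W$ at which MFCQ holds. Put $P_0:=\Pi(R)$ and let $(v,w)\in R$. By MFCQ and the implicit function theorem, $v$ is a limit of feasible points of $Q(w')$ as $w'\to w$ in $P$. So the minimizers $v(w')$ exist for $w'$ near $w$, and $\limsup|v(w')|\le|v|$. Their cluster points are feasible for $Q(w)$ and therefore equal to $v$. Since $W$ is open and the violation set of MFCQ is closed, $(v(w'),w')\in R$ for $w'$ near $w$.

Thus $P_0$ is open in $P$, the mapping $\Pi:R\to P_0$ is a homeomorphism, and $R=\SP(Q_{P_0})$ by uniqueness of stationary points. A submanifold of $X$ with trivial normal bundle is stably parallelizable.
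\QED

\section{Projective Invariants}\label{sec:inv}

In this section and the next, $n=4$, $m_\le=p=16$ and $m_==0$. We write $a_i:=\nabla g_i$ and, as before, $u:=\nabla f$. Our aim is a necessary condition for the existence of a differentiable quadratic model.

\begin{definition}
A point $\bar w$ is a {\em vertex} if $(g,u)$ vanishes at $\bar w$ and is a local coordinate system there, and if any four of the vectors $\bar a_i:=a_i(\bar w)$ are linearly independent.
\end{definition}

Near a vertex we use the coordinates $(g,u)\in\R^{16}\times\R^4$. The gradients $a_i(w)$ define sixteen points in general position in the real projective space $\PP^3$. A unique projective transformation sends the first five of them to $[\bar a_1],\dots,[\bar a_5]$. Let
\[
\kappa(w)=(\kappa_6(w),\dots,\kappa_{16}(w))\in(\PP^3)^{11}
\]
be the images of the other eleven. This normalization identifies the manifold of projective classes of $16$-tuples in general position with an open subset of $(\PP^3)^{11}$. Its tangent space at $\kappa(\bar w)$ is $E:=\bigoplus_{i\ge6}\R^4/\R\bar a_i$. Omitting the $l$-th point is a submersion to the corresponding manifold of $15$-tuples. Let $E_l\subset E$ be the three-dimensional kernel of its differential.

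Let $\call$ be the space of pairs of linear mappings $\Delta^g:\R^{16}\to E$ and $\Delta^u=(\Delta^u_i)_{i\ge6}:\R^4\to E$ such that
\begin{align}
\Delta^g(e_l)&\in E_l&&\mbox{for }1\le l\le16,\label{eq:Dg}\\
\Delta_i^u(\bar a_k)&\in(\R\bar a_k+\R\bar a_i)/\R\bar a_i&&\mbox{for }k\le5<i,\label{eq:Du}
\end{align}
where $e_l$ is the $l$-th unit vector. This space depends only on the vectors $\bar a_i$.

\begin{lemma}\label{lem:dim}
The dimension of $\call$ is at most $70$.
\end{lemma}
\proof
Condition (\ref{eq:Dg}) leaves $48$ dimensions for $\Delta^g$. Fix $i\ge6$ and write $\Delta^u_i(\bar a_k)=c_k\bar a_k$ modulo $\bar a_i$. We have $\bar a_5=\sum_{k\le4}\gamma_k\bar a_k$ with all $\gamma_k\ne0$. Linearity requires $\sum_{k\le4}\gamma_k(c_k-c_5)\bar a_k\in\R\bar a_i$, which confines $(c_1,\dots,c_5)$ to a plane. So at most $22$ dimensions remain for $\Delta^u$.
\QED

For $t\in\R^{16}$ and a symmetric $4\times4$ matrix $H$, let $\Gamma(t,H)$ be the $16\times4$ matrix with rows $t_i\bar a_i^\top H$.

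\begin{lemma}\label{lem:nec}
Suppose that a germ $\Psi$ of a $C^1$ diffeomorphism at a vertex $\bar w$ maps $\SP$ into the stationary point set of a special quadratic problem of the same size and preserves the code on $\SP$. Then there are $(\Delta^g,\Delta^u)\in\call$, $t$ and $H$ such that, at $\bar w$,
\begin{equation}\label{eq:nec}
\partial_u\kappa=\Delta^u+(\Delta^g-\partial_g\kappa)\,\Gamma(t,H).
\end{equation}
\end{lemma}
\proof
Objects of the quadratic problem carry a prime. Thus $u'=x-c$, and the gradients $a_i'$ depend on the parameter only. They do not vanish near $\bar w':=\Psi(\bar w)$, since a vanishing active gradient at $\bar w'$ would show in the code. All points below are close to $\bar w$.

\medskip\noindent\underline{Step 1: points with $u=0$.}
The submersion $u'\circ\Psi$ vanishes on the orthant $\{u=0,\ g\le0\}$. At each point $w$ of this orthant we thus have $D(u'\circ\Psi)=B_w\,Du$ with an invertible matrix $B_w$.

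Let $g_i(w)=0$. The equations $g=g(w)$ and $u+\mu a_i=0$ define a half curve with parameter $\mu\ge0$, starting at $w$ with velocity $(0,-a_i(w))$. By preservation of the code, $u'\wedge a_i'=0$ along its image. Differentiation at $\mu=0$ yields
\begin{equation}\label{eq:B}
[B_wa_i(w)]=[a_i'(\Psi(w))]\qquad\mbox{whenever }g_i(w)=0.
\end{equation}
For $w=\bar w$ we call this half curve $R_i$, and we put $B:=B_{\bar w}$.

The function $g_i'\circ\Psi$ vanishes on all $R_k$ and on the negative $g_l$-axes with $l\ne i$. The initial directions of these curves span the kernel of $Dg_i(\bar w)$. Hence $D(g_i'\circ\Psi)=\ell_i\,Dg_i$ at $\bar w$, and $\ell_i\ne0$ because $a_i'\ne0$. Together with (\ref{eq:B}), this shows that $\bar w'$ is a vertex, and that in the coordinates $(g,u)$ and $(g',u')$
\begin{equation}\label{eq:L}
D\Psi(\bar w)(\dot g,\dot u)=((\ell_i\dot g_i)_i,B\dot u).
\end{equation}

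Define $\kappa'$ like $\kappa$, sending the first five points $[a_k']$ to $[\bar a_1],\dots,[\bar a_5]$. By (\ref{eq:B}) we have $\kappa'(\bar w')=\kappa(\bar w)$. Put
\[
(\Delta^g,\Delta^u):=D\kappa(\bar w)-D(\kappa'\circ\Psi)(\bar w).
\]
On the negative $g_l$-axis, (\ref{eq:B}) holds for all $i\ne l$. So $\kappa$ and $\kappa'\circ\Psi$ agree there once the $l$-th point is omitted. Differentiation gives (\ref{eq:Dg}).

\medskip\noindent\underline{Step 2: points of $R_k$.}
Let $k\le5$, and let $w\in R_k$ have a small parameter $\mu>0$. At $\Psi(w)$ we have $g'=0$ and $u'+\mu'a_k'=0$ with a small $\mu'>0$. The mappings
\[
M:=(Du+\mu Da_k)|_{\ker Dg},\qquad M':=(Du'+\mu'Da_k')|_{\ker Dg'},
\]
taken at $w$ and $\Psi(w)$, are therefore isomorphisms onto $\R^4$.

For each $i$, the equations $g=0$ and $u+\mu a_k+\tau a_i=0$ define a half curve with parameter $\tau\ge0$, starting at $w$ with velocity $-M^{-1}a_i(w)$. Along its image we have $g'=0$ and
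\[
u'+\varphi_1(\tau)a_k'+\varphi_2(\tau)a_i'=0,\qquad\varphi_1(0)=\mu',\quad\varphi_2(0)=0,
\]
where $\varphi_2:=0$ if $i=k$. The coefficients are of class $C^1$ by linear independence. The velocities span $\ker Dg$, so $D\Psi(w)$ maps $\ker Dg$ onto $\ker Dg'$. Differentiating the last equation, we see that the isomorphism $M'\,D\Psi(w)\,M^{-1}$ sends $a_k$ into $\R a_k'$ and each $a_i$ into $\R a_k'+\R a_i'$.

The two configurations, projected from their $k$-th points, are thus projectively equivalent. After the normalization of the first five points, the equivalence is an automorphism of the plane $\PP(\R^4/\R\bar a_k)$ which fixes four points in general position. So it is the identity. Hence $\kappa_i(w)$ and $\kappa_i'(\Psi(w))$ have the same image under the projection from $[\bar a_k]$. Differentiation along $R_k$ at $\bar w$ gives (\ref{eq:Du}).

\medskip\noindent\underline{Step 3: linearity of the constraints.}
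The mapping $\kappa'$ does not depend on $x$. At $\bar w'$ the $x$-directions are given by $\dot g_i'=a_i'^\top\dot u'$ for all $i$. By (\ref{eq:B}) and (\ref{eq:L}), their inverse image under $D\Psi(\bar w)$ is the subspace $\dot g=\Gamma(t,H)\dot u$, with $H:=B^\top B$ and suitable $t$. On this subspace $D\kappa(\bar w)$ coincides with $(\Delta^g,\Delta^u)$, which is (\ref{eq:nec}).
\QED

\section{Proof of Theorem \ref{th:C1}}\label{sec:C1}

We show by a dimension count that (\ref{eq:nec}) fails for most vertices. Consider the vector space of $2$-jets of data $(f,g)$ at the origin with $g(0)=0$ and $u(0)=0$. Let $\calg$ be the open semi-algebraic subset of jets for which the origin is a vertex, MFCQ holds there, and $A:=D_xu(0)$ is invertible. It is nonempty, since it contains the jet of
\[
f=\tfrac12|x|^2,\qquad g_i=x_1+ix_2+i^2x_3+i^3x_4+y_i.
\]
The space $\call$ and the differential $D\kappa(0)$ depend semi-algebraically on the $2$-jet. By the Tarski-Seidenberg principle, the set $\calr\subset\calg$ of jets for which (\ref{eq:nec}) is solvable is semi-algebraic.

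Suppose that $\calr$ has an interior point. Put $\ell(w):=Du(0)w$. For $i=6,\dots,16$ add to $g_i$ the quadratic form $\frac12\ell^\top H_i\ell$, where $H_i$ is a small symmetric $4\times4$ matrix. The resulting jets lie in $\calr$. The perturbation adds $A^\top H_i\ell$ to $a_i$. It leaves the vectors $\bar a_i$, the differential of $(g,u)$ at the origin, and $\partial_g\kappa(0)$ unchanged. It changes $\partial_u\kappa_i(0)$ by
\[
A^\top H_i:\R^4\to\R^4/\R\bar a_i.
\]
This mapping vanishes only if the range of $H_i$ lies in a prescribed line, and the symmetric matrices with that property form a one-dimensional space. Each index $i$ thus contributes $10-1=9$ dimensions, and $\partial_u\kappa(0)$ fills an open subset of an affine space of dimension $99$.

On the other hand, the right hand side of (\ref{eq:nec}) is one and the same polynomial function of $(\Delta^g,\Delta^u,t,H)$ for all these jets. By Lemma \ref{lem:dim}, its domain has dimension at most $70+16+10=96$. This is a contradiction.

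A semi-algebraic set without interior points is nowhere dense \cite{BCR}. So we can choose quadratic polynomials $(f,g)$ whose jet lies in the open set $\calg\setminus\overline\calr$. The origin is a regular zero of $(g,u)$. All data in a sufficiently small $C^2$-neighborhood therefore have a nearby zero $\bar w$ of $(g,u)$, and their $2$-jet at $\bar w$, translated to the origin, still lies in $\calg\setminus\overline\calr$. Then $\bar w\in\SP\setminus\MF$ is a vertex at which (\ref{eq:nec}) has no solution. Lemma \ref{lem:nec} completes the proof.
\QED

\section{Final Remarks}\label{sec:final}

A global model needs a manifold as its parameter space.

\begin{example}
Let $n=1$, $p\ge1$ and $f(x,y):=\frac13x^3+(|y|^2-1)x$, without constraints. Then $\SP$ is the unit sphere in $X$, and for all $C^2$-close data $\SP$ has a compact component. For an unconstrained special quadratic problem with parameters in $\R^p$, every open subset of the stationary point set is homeomorphic to an open subset of $\R^p$ and has no compact component.
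\end{example}

The neighborhood $U$ in Theorem \ref{th:main} cannot be required to contain $\overline{\SP}$.

\begin{example}
Let $p=1$, $f:=x_1$, and let $g_1:=|x|^2-y$ be the only constraint. The origin is a regular zero of $(g_1,\nabla g_1)$. It is an isolated point of $\MF$, and it is the limit of the stationary points given by $g_1=0$, $\nabla g_1=-t\nabla f$ as $t\downarrow0$. This situation persists for $C^2$-close data. For a single affine-linear inequality constraint, however, the violation set of MFCQ is a union of fibers $\R^n\times\{y\}$. So no code preserving homeomorphism onto an open part of a quadratic model exists near that point.
\end{example}

\begin{remark}
As in \cite{G}, the isomorphism $\Psi$ does not respect the fibers $y=\mathrm{const}$. It cannot, since $\calp(y)$ may have many stationary points. The estimate in Theorem \ref{th:main} shows, however, that the original parameter $y$, as a function on $\SP$, is approximated arbitrarily well by a smooth function of the new parameter in $P$.
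\end{remark}

\end{document}
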